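\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorema}{Theorem}
\renewcommand{\thetheorema}{\Alph{theorema}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\Rev}{\textnormal{\textsc{Rev}}}
\newcommand{\SRev}{\textnormal{\textsc{SRev}}}
\newcommand{\BRev}{\textnormal{\textsc{BRev}}}
\newcommand{\DRev}{\textnormal{\textsc{DRev}}}
\newcommand{\MonRev}{\textnormal{\textsc{MonRev}}}
\newcommand{\MonDRev}{\textnormal{\textsc{MonDRev}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{The Value of Lotteries in Monotonic Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
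\maketitle

\begin{abstract}
A mechanism for selling $k$ goods to one additive buyer is \emph{monotonic}
if a higher valuation never pays less. Ben Moshe, Hart, and Nisan showed that
lotteries raise the revenue of monotonic mechanisms by a factor of at most
$k$, and asked for the true factor. We show that it is $k$ up to
polylogarithmic terms: for every large $k$ there is a correlated valuation
from which a monotonic mechanism earns $\Omega(k/\log^6 k)$ times as much as
every deterministic monotonic mechanism. We also give, for every
$\varepsilon>0$ and large $k$, correlated valuations for which monotonicity
alone and determinism alone each cost a factor that depends only on
$\varepsilon$, while together they cost a factor of at least
$k^{1/2-\varepsilon}$. The proofs rest on a matroid-like exchange property
that deterministic monotonic mechanisms satisfy across widely separated price
scales. The main result combines it with the reconstruction argument of Nisan
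and Wigderson.
\end{abstract}

\tableofcontents

\section{Introduction}

A seller offers $k$ goods to one buyer, whose value for a set of goods is the
sum of his values for its members. The seller knows the joint distribution of
these values, which may be correlated, and wants to maximize her expected
revenue. For one good she should post a price (Myerson 1981). A posted price
is \emph{deterministic}, and it is \emph{monotonic}: raising the buyer's value
never lowers his payment. With two or more goods, optimal mechanisms may lack
either property. They may need lotteries (Thanassoulis 2004), which can
multiply the revenue by an unbounded factor (Briest, Chawla, Kleinberg, and
Weinberg 2015; Hart and Nisan 2019). They may also have to charge a higher
valuation less than a lower one (Hart and Reny 2015).

Ben Moshe, Hart, and Nisan (2022), henceforth BHN, study a seller who insists
on monotonicity, and who therefore cannot lose from having underestimated the
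buyer. Their main result bounds her revenue from any random valuation $X$ by
$k$ times the revenue of selling separately, or as one bundle:
\[
\MonRev(X)\le k\cdot\min\{\SRev(X),\BRev(X)\}.
\]
Does such a seller still need lotteries? Let $\MonDRev(X)$ be the maximal
revenue of mechanisms that are both monotonic and deterministic. Selling
separately is one of them, and so
\begin{equation}\label{eq:known}
\MonDRev(X)\le\MonRev(X)\le k\cdot\MonDRev(X).
\end{equation}
BHN (Section 8, Problem 5) ask where between $1$ and $k$ the worst-case ratio
lies. We know of no published improvement on either bound.

In neighboring cases lotteries are worth little. For independent goods, the
better of separate and bundled selling gets a constant fraction of the optimal
revenue (Babaioff, Immorlica, Lucier, and Weinberg 2020), and the ratio is at
most $2.5$ (Giannakopoulos and Hahn 2026). For correlated goods, lotteries
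gain only a factor of $O(\log k)$ if the buyer may purchase repeatedly
(Chawla, Teng, and Tzamos 2022), or if the allocation must be monotonic
(BHN, Theorem D). Our main result is that for monotonic mechanisms it is the
upper bound in \eqref{eq:known} that is essentially right (see Theorem
\ref{th:main} in Section \ref{s:main}):

\begin{quote}
$\bullet$ \textbf{Result A.} \emph{For every large $k$ there is a correlated
$k$-good valuation $X$ such that}
\[
\MonRev(X)\;\ge\;\Omega\!\left(\frac{k}{\log^6k}\right)\cdot\MonDRev(X).
\]
\end{quote}

\noindent The worst-case ratio is thus $k^{1-o(1)}$. Next, two requirements
that are each cheap relative to the optimal revenue $\Rev$ can be expensive
together. Write $\DRev$ for the deterministic revenue (see Theorem
\ref{th:joint} in Section \ref{s:sparse}):

\begin{quote}
$\bullet$ \textbf{Result B.} \emph{For every $\varepsilon>0$ there is $c>0$
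such that, for every large $k$, some correlated $k$-good valuation $X$
satisfies}
\begin{gather*}
\MonRev(X)\ge c\cdot\Rev(X),\qquad \DRev(X)\ge c\cdot\Rev(X),\\
\MonDRev(X)\le k^{-1/2+\varepsilon}\cdot\Rev(X).
\end{gather*}
\end{quote}

\noindent The lotteries here are coarse. With the probabilities $0$, $1/2$,
and $1$ alone, a monotonic mechanism can already beat $\MonDRev$ by a factor
of $\Omega(k^{1/4}/\log k)$.

These results cannot be obtained through a general bound on $\MonDRev$ in
terms of the separate and bundled revenues. Indeed, the construction behind
Result B has the following by-product (see Theorem \ref{th:det} in Section
\ref{s:sparse}):

\begin{quote}
$\bullet$ \textbf{Result C.} \emph{For every large $k$ there is a correlated
$k$-good valuation $X$ such that}
\[
\MonDRev(X)\;\ge\;\Omega\!\left(\frac{k}{\log k}\right)\cdot
\max\{\SRev(X),\BRev(X)\}.
\]
\end{quote}

All the proofs use \emph{ladders}. A ladder is a sequence of menus such that
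the buyer's gain from each menu over the previous one is nondecreasing in his
valuation. Charging increasing prices for the menus gives a monotonic
mechanism.

\begin{example}\label{ex:ladder}
\emph{A deterministic ladder.} Let the $j$-th menu allow the buyer to take any
$j$ goods. His gain from step $j$ is his $j$-th highest value, which is
nondecreasing in his valuation. The gain is positive when he has positive
values for at least $j$ goods. The minimal sets of goods that make step $j$
valuable, which we call its \emph{circuits}, are thus the sets of size $j$.
\end{example}

In our valuations the buyer wants a small random set of goods, and the
distribution of this set changes with the scale of his values. With lotteries,
a ladder can exploit these changes as long as the number of possible sets at
each scale is not too large. A deterministic ladder is more rigid: a good that
completes a circuit of one step cannot make any lower step newly valuable. We
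choose the random sets so that polylogarithmically many goods suffice to
complete a typical set through \emph{every} good. A deterministic ladder that
profits from one scale then has little left to sell at the lower ones.

Several ingredients come from earlier work. Valuations with widely separated
scales are used by Briest et al.\ (2015) and Hart and Nisan (2019). Ladders
build on the observation of BHN (Appendix A.3) that, in the twice
differentiable case, monotonicity means that the allocation is nondecreasing
along rays. Deterministic ladders generalize flag matroids (see Borovik,
Gelfand, and White 2003). The random sets of Result A are the query patterns
of the generator of Nisan and Wigderson (1994), and the property we use is
their reconstruction argument; see also Trevisan (2001). Section
\ref{s:sparse} is guided by an analogy with locally decodable codes (Katz and
Trevisan 2000), and its tools are credited there.

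Section \ref{s:prelim} sets up the model and defines ladders. Section
\ref{s:det} reduces deterministic monotonic mechanisms to ladders and proves
the exchange property. Section \ref{s:main} proves Result A, Section
\ref{s:sparse} proves Results B and C, and Section \ref{s:open} lists open
problems.

\section{Preliminaries}\label{s:prelim}

\subsection{The Model}

We use the model of BHN. The set of goods is $K=\{1,\dots,k\}$. A valuation is
a vector $x\in\R_+^k$, and a bundle $B\subseteq K$ is worth
$x(B)=\sum_{i\in B}x_i$. A \emph{mechanism} $\mu=(q,s)$ consists of Borel
functions $q:\R_+^k\to[0,1]^k$ (the allocation) and $s:\R_+^k\to\R_+$ (the
payment). Its buyer payoff function $b(x)=q(x)\cdot x-s(x)$ must satisfy
\[
b(x)\ge0\quad\text{(IR)}\qquad\text{and}\qquad
b(x)\ge q(y)\cdot x-s(y)\quad\text{(IC)}
\]
for all $x,y$. In particular $s(\mathbf 0)=0$. The mechanism is
\emph{deterministic} if $q$ takes values in $\{0,1\}^k$, and \emph{monotonic}
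if $x\le y$ implies $s(x)\le s(y)$. No tie-breaking rule is assumed.

For a random valuation $X$, the supremum of $\E[s(X)]$ over all mechanisms is
$\Rev(X)$. The suprema over deterministic, monotonic, and deterministic
monotonic mechanisms are $\DRev(X)$, $\MonRev(X)$, and $\MonDRev(X)$. Also
$\SRev(X)=\sum_i\Rev(X_i)$ and $\BRev(X)=\Rev(\sum_iX_i)$, where for one good
$\Rev(Y)=\sup_t t\,\Prob[Y\ge t]$ (Myerson 1981).

All these revenues scale linearly with $X$. None of them changes when we add
goods whose value is always zero, since a mechanism can be extended by
ignoring such goods, or restricted by setting their values to zero. It
therefore suffices to construct examples with at most $k$ goods.

We write $\log$ for $\log_2$ and put $H(k)=1+1/2+\dots+1/k$. The indicator
vector of $T\subseteq K$ is $\one_T$, and $T+i$ stands for $T\cup\{i\}$. The
\emph{marginals} of a set function $f$ are the numbers $f(T+i)-f(T)$ for
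$i\notin T$. The function is \emph{submodular} if they are nonincreasing in
$T$, or equivalently if $f(T)+f(T')\ge f(T\cup T')+f(T\cap T')$ for all
$T,T'$.

\subsection{Layered Valuations}

A \emph{balanced random $m$-set} is a random set $A\subseteq K$ of size $m$
such that $\Prob[i\in A]=m/k$ for every good $i$. Given balanced random
$m$-sets $A_1,\dots,A_n$ and a number $M\ge2$, the \emph{layered valuation}
$X_M$ is drawn as follows. With probability $M^{-j}$, for $j=1,\dots,n$, draw
$A_j$ and put $X_M=M^j\one_{A_j}$. With the remaining probability put
$X_M=\mathbf 0$. The layers from $j$ up have total probability at most
$2M^{-j}$, and the expected value of all the goods is $mn$. Hence
\begin{equation}\label{eq:simple}
\SRev(X_M)\le2m,\qquad\BRev(X_M)\le2m,\qquad\Rev(X_M)\le mn.
\end{equation}

\subsection{Ladders}

Let $G_0=\{\mathbf 0\}$, let $G_1,\dots,G_n$ be finite nonempty subsets of
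$[0,1]^k$, and put
\[
v_j(x):=\max_{g\in G_j}g\cdot x,\qquad D_j(x):=v_j(x)-v_{j-1}(x).
\]
This sequence is a \emph{ladder} if each $D_j$ is nondecreasing on $\R_+^k$.
We call $j=1,\dots,n$ its \emph{steps}. Each $D_j$ is positively homogeneous
and nonnegative, and we write $D_j(T)$ for $D_j(\one_T)$. A ladder is
\emph{deterministic} if every $G_j$ is contained in $\{0,1\}^k$.

\begin{proposition}\label{p:sell}
Suppose that a ladder satisfies $D_j(A_j)\ge\delta>0$ with probability one,
for every $j$. Then for every $M\ge2$ there is a monotonic mechanism, with
allocations in $\bigcup_jG_j$, whose revenue from $X_M$ is at least $n\delta$.
\end{proposition}

\begin{proof}
Offer each allocation in $G_j$ at the price $t_j$, where $t_0=0$ and
$t_j=\delta M^j$ for $j\ge1$. The buyer takes a best allocation in $G_{j(x)}$,
where $j(x)$ is the largest maximizer of $v_j(x)-t_j$. This satisfies IC and
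IR. Observe that $j(x)\ge j$ whenever
\begin{equation}\label{eq:climb}
v_j(x)-v_{j'}(x)\ge t_j-t_{j'}\quad\text{for all }j'<j.
\end{equation}
Condition \eqref{eq:climb} holds for $j=j(x)$, and its left-hand side is
nondecreasing in $x$. Thus $y\ge x$ implies $j(y)\ge j(x)$, and the mechanism
is monotonic. At $x=M^j\one_{A_j}$ the left-hand side is at least
$D_j(x)\ge t_j$, and so the buyer pays at least $t_j$. Each layer therefore
contributes at least $\delta$.
\end{proof}

We construct ladders from submodular functions.

\begin{lemma}\label{l:submod}
Let $f_0\equiv0,f_1,\dots,f_n$ be submodular functions on $2^K$, with
$f_j(\emptyset)=0$ and with marginals in $[0,1]$, such that each $f_j-f_{j-1}$
is nondecreasing. Then there is a ladder with $D_j(T)=f_j(T)-f_{j-1}(T)$ for
all $T$, in which every coordinate of an allocation in $G_j$ is a marginal of
$f_j$.
\end{lemma}

\begin{proof}
For an ordering of $K$, form the vector whose $i$-th coordinate is the
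marginal of $f_j$ when $i$ is added to its predecessors. Let $G_j$ be the set
of these vectors. Edmonds's (1970) greedy theorem (see also Lov\'asz 1983)
states that, for $x\ge0$, the maximum of $g\cdot x$ over $G_j$ is attained by
ordering the goods by decreasing value. That is,
\[
v_j(x)=\int_0^\infty f_j(\{i:x_i>t\})\,dt.
\]
So $D_j(x)$ is the same integral of $f_j-f_{j-1}$, which is nondecreasing
in $x$.
\end{proof}

\section{Structure of Deterministic Monotonic Mechanisms}\label{s:det}

In this section we show that on layered valuations, as $M\to\infty$,
deterministic monotonic mechanisms do no better than deterministic ladders. We
then prove the exchange property of these ladders.

\subsection{From Mechanisms to Ladders}

\begin{proposition}\label{p:reduce}
Fix $A_1,\dots,A_n$. If $\sum_j\E[D_j(A_j)]\le\beta$ for every deterministic
ladder with $n$ steps, then
\[
\limsup_{M\to\infty}\MonDRev(X_M)\le\beta.
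\]
\end{proposition}

\begin{proof}
For a monotonic mechanism put $h(\lambda,x):=b(\lambda x)/\lambda$. For
$0<\lambda<\lambda'$, the two IC inequalities between $\lambda x$ and
$\lambda'x$ give
\begin{equation}\label{eq:ic}
s(\lambda x)\Big(\frac1\lambda-\frac1{\lambda'}\Big)
\le h(\lambda',x)-h(\lambda,x)
\le s(\lambda'x)\Big(\frac1\lambda-\frac1{\lambda'}\Big).
\end{equation}
Sum \eqref{eq:ic} over finer and finer partitions of $[\lambda,\lambda']$.
Since $s(ux)$ is nondecreasing in $u$, we get
\begin{equation}\label{eq:integral}
h(\lambda',x)-h(\lambda,x)=\int_\lambda^{\lambda'}\frac{s(ux)}{u^2}\,du.
\end{equation}
This difference is therefore nonnegative, and nondecreasing in $x$.

Take a sequence $M\to\infty$ and deterministic monotonic mechanisms $\mu_M$
whose revenues from $X_M$ converge to the limit superior. Let $p_M(B)$ be the
payment for the bundle $B$ in $\mu_M$. It is well defined by IC, and we put
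$p_M(B)=\infty$ if $B$ is never allocated. Then
\[
h_M(\lambda,x)=\max_{B\subseteq K}\big(x(B)-p_M(B)/\lambda\big).
\]
Pass to a subsequence along which $\log p_M(B)/\log M$ converges, for every
$B$, to some $\theta(B)\in[-\infty,\infty]$. Each $\mu_M$ has a bundle of
price zero, and so $\theta(B)=-\infty$ for some $B$. For $j=1,\dots,n$ choose
$\theta_j\in(j,j+1)$ different from all the $\theta(B)$, and put
$G_j:=\{\one_B:\theta(B)<\theta_j\}$. The ratio $p_M(B)/M^{\theta_j}$ tends to
$0$ if $\one_B\in G_j$ and to $\infty$ otherwise. Hence
\[
h_M(M^{\theta_j},x)\to v_j(x)\quad\text{for every }x.
\]
For $j\ge2$ the function $D_j$ is thus a limit of differences of the form
\eqref{eq:integral}, and so it is nondecreasing. So is $D_1=v_1$. We have
obtained a deterministic ladder.

By \eqref{eq:ic},
\[
s_M(M^jx)\,(M^{-j}-M^{-\theta_j})\le h_M(M^{\theta_j},x)-h_M(M^j,x).
\]
The subtracted term is at least $h_M(M^{\theta_{j-1}},x)$ if $j\ge2$, and at
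least $0$ if $j=1$. Since $\theta_j>j$, it follows that
$\limsup M^{-j}s_M(M^jx)\le D_j(x)$. The revenue of $\mu_M$ is
$\sum_j\E[M^{-j}s_M(M^j\one_{A_j})]$, which is a finite sum, and the result
follows.
\end{proof}

\subsection{The Exchange Property}

Fix a deterministic ladder. For $T\subseteq K$ let
\[
L(T):=\{j:D_j(T)>0\}
\]
be the set of steps that are valuable to a buyer who wants the goods in $T$.
It grows with $T$, and $L(\emptyset)=\emptyset$. A \emph{$j$-circuit} is a
minimal set $C$ with $j\in L(C)$. Thus $j\in L(T)$ if and only if $T$ contains
a $j$-circuit. Removing a good lowers $v_j(\one_T)$ by at most $1$ and does
not raise $v_{j-1}(\one_T)$, and so
\begin{equation}\label{eq:lip}
D_j(T)\le D_j(T\setminus Z)+|Z|\quad\text{for all }Z\subseteq T.
\end{equation}

\begin{proposition}[Exchange property]\label{p:exchange}
Consider a deterministic ladder, a set $T\subseteq K$, and a good $i\notin T$.
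\begin{description}
\item[(i)] The set $L(T+i)\setminus L(T)$ has at most one element.
\item[(ii)] If $i$ belongs to a $c$-circuit contained in $T+i$, then
$L(T+i)\setminus L(T)$ has no element smaller than $c$.
\end{description}
\end{proposition}

\begin{proof}
Let $\cF_j$ be the family of all subsets of the bundles in $G_j$. Then
$v_j(x)=\max_{B\in\cF_j}x(B)$, and $B\in\cF_j$ if and only if
$v_j(\one_B)=|B|$.

(i) Let $x$ be any valuation that is positive on $T$ and zero elsewhere. Put
$e_j(x)=1$ if some bundle that maximizes $x(B)$ over $\cF_j$ contains $i$, and
$e_j(x)=0$ otherwise. For small $\varepsilon>0$ we have
$v_j(x+\varepsilon\one_{\{i\}})=v_j(x)+\varepsilon e_j(x)$, and so
\begin{equation}\label{eq:jump}
D_j(x+\varepsilon\one_{\{i\}})-D_j(x)=\varepsilon\,(e_j(x)-e_{j-1}(x)).
\end{equation}
The left-hand side is nonnegative. The sequence $e_0(x),\dots,e_n(x)$ is
therefore nondecreasing, and jumps from $0$ to $1$ at most once.

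Let $a\in L(T+i)\setminus L(T)$. Then $D_a(x)=0$, because $x$ is at most a
multiple of $\one_T$. Also $D_a(x+\varepsilon\one_{\{i\}})>0$, because
$x+\varepsilon\one_{\{i\}}$ is at least a positive multiple of $\one_{T+i}$.
By \eqref{eq:jump} the jump occurs at $a$, and so $a$ is unique. Note that the
jump occurs at $a$ for \emph{every} $x$ as above.

(ii) Let $C$ be the circuit. We first show that
\begin{equation}\label{eq:circuit}
C\notin\cF_{c-1}\qquad\text{and}\qquad C\setminus\{i\}\in\cF_{c-1}.
\end{equation}
Let $B$ be a largest subset of $C$ that belongs to $\cF_c$. Since
$|B|=v_c(\one_C)>v_{c-1}(\one_C)\ge v_{c-1}(\one_B)$, we have $D_c(B)>0$ and
$B\notin\cF_{c-1}$. By minimality $B=C$. Hence $C\setminus\{i\}\in\cF_c$, and
$D_c(C\setminus\{i\})=0$ gives the second part of \eqref{eq:circuit}.

Suppose that $a\in L(T+i)\setminus L(T)$ and $a<c$. Let $x$ equal $k$ on
$C\setminus\{i\}$, equal $1$ on the rest of $T$, and vanish outside $T$. By
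the proof of (i), $e_{c-1}(x)=1$, and so some best bundle $B$ in $\cF_{c-1}$
contains $i$. The bundle $C\setminus\{i\}$ is available in $\cF_{c-1}$, and
since $|T|<k$ it is strictly better than any bundle that misses one of its
goods. Thus $B\supseteq C$. This gives $C\in\cF_{c-1}$, contradicting
\eqref{eq:circuit}.
\end{proof}

\noindent\textbf{Remark.} The families $\cF_j$ need not be matroids: an
arbitrary $\cF_1$ followed by $\cF_2=2^K$ is a ladder. Determinism enters
through $e_j(x)\in\{0,1\}$. With lotteries, the probability of getting good
$i$ can rise a little at each of many steps.

\section{Revenue of Monotonic Lotteries}\label{s:main}

In this section we prove the main result.

\begin{theorema}\label{th:main}
There is a constant $c>0$ such that, for every sufficiently large $k$, there
is a $k$-good random valuation $X$ with finite support in $[0,1]^k$ for which
\[
\MonRev(X)\;\ge\;c\,\frac{k}{\log^6k}\cdot\MonDRev(X)\;>\;0.
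\]
\end{theorema}

We give one condition on a random set that makes $\MonRev$ large, and another
that makes $\MonDRev$ small. We then exhibit a random set that satisfies both.

\subsection{A Lower Bound for Lotteries}

The layers will be relabeled copies of a single random set. Put
$n:=k\cdot k!$, and let $\pi_1,\dots,\pi_n$ consist of $k$ consecutive
\emph{rounds}, each of which lists every permutation of $K$ once.

\begin{proposition}\label{p:lottery}
Let $k\ge2$ and $m\ge\log k$, and let $A$ be a balanced random $m$-set that
takes at most $2^m$ values. Put $A_j:=\pi_j(A)$. Then $\MonRev(X_M)\ge k/10$
for every $M\ge2$.
\end{proposition}

\begin{proof}
Put $f(T):=1$ if $T$ contains a possible value of $A$, and
$f(T):=\min\{1,4|T|/k\}$ otherwise. This function is nondecreasing and
$f(\emptyset)=0$. Let $\varphi(r)$ be its average over the sets of size $r$.
If $r\le k/4$, a uniformly random set of size $r$ contains a value of $A$ with
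probability at most $2^m(r/k)^m\le2^{-m}\le1/k$. Therefore
\[
0\le\varphi(r)-\min\{1,4r/k\}\le1/k\quad\text{for all }r,
\]
and $\varphi(r+1)-\varphi(r)\le5/k$. It follows that
$u(T):=|T|/2-(k/10)\,\varphi(|T|)$ is nondecreasing, with $u(\emptyset)=0$.
Define the nondecreasing functions
\[
\Delta_j(T):=\frac1n\Big(\frac k{10}\,f(\pi_j^{-1}(T))+u(T)\Big).
\]
They satisfy $\Delta_j(A_j)\ge k/(10n)$, and their sum over any one round is
exactly $|T|/(2k)$. Put $f_0:\equiv0$ and
\[
f_j(T):=\Big(\frac{|T|}2-\frac{|T|^2}{4k}\Big)+\Delta_1(T)+\dots+\Delta_j(T)
\quad\text{for }j\ge1.
\]

We check the conditions of Lemma \ref{l:submod}. The marginal of the term in
parentheses is $1/2-(2|T|+1)/(4k)$. It lies in $[0,1/2]$, and it falls by
$1/(2k)$ whenever a good is added to $T$. The marginals of
$\Delta_1+\dots+\Delta_j$ also lie in $[0,1/2]$, because all the $\Delta$'s
are nondecreasing and their total is $|T|/2$. In this partial sum the complete
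rounds contribute constant marginals. The incomplete round, if there is one,
contributes marginals in $[0,1/(2k)]$, which can rise by at most $1/(2k)$ when
a good is added to $T$. Hence $f_j$ is submodular, with marginals in $[0,1]$.

Finally, $f_j-f_{j-1}$ is nondecreasing and at least $\Delta_j$. Lemma
\ref{l:submod} and Proposition \ref{p:sell}, with $\delta=k/(10n)$, complete
the proof.
\end{proof}

\subsection{An Upper Bound for Deterministic Ladders}

Call a balanced random $m$-set $A$ \emph{$\sigma$-reconstructible} if there
are random sets $S,A^1,\dots,A^k$, on a common probability space, such that
$|S|\le\sigma$ and, for every good $i$,
\begin{itemize}
\item $A^i$ has the distribution of $A$ conditional on $i\in A$, and
\item $A^i\subseteq S+i$.
\end{itemize}
The point is that the same small set $S$ serves all the goods $i$. The
property is preserved when the goods are relabeled.

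\begin{proposition}\label{p:upper}
If each of $A_1,\dots,A_n$ is a $\sigma$-reconstructible balanced random
$m$-set, then every deterministic ladder satisfies
\[
\sum_{j=1}^n\E[D_j(A_j)]\le(\sigma+1)\,m\,H(k).
\]
\end{proposition}

Fix the ladder and put $\delta_j:=\E[D_j(A_j)]$. The next lemma uses a
profitable step to add many goods to a set while making few lower steps
valuable.

\begin{lemma}\label{l:grow}
Let $W\subseteq K$, and let $c$ be a step that is not in $L(W)$. Then there is
$W'\supseteq W$ such that $|W'\setminus W|\ge\delta_c\,k/m$, and
$L(W')\setminus L(W)$ has at most $\sigma$ elements smaller than $c$.
\end{lemma}

\begin{proof}
For $B\subseteq K$, let $Z(B)$ be the set of goods in $B\setminus W$ that
belong to some $c$-circuit contained in $B$. A $c$-circuit contained in
$B\setminus Z(B)$ would lie entirely in $W$, and $W$ contains none. Thus
$D_c(B\setminus Z(B))=0$, and \eqref{eq:lip} gives $D_c(B)\le|Z(B)|$.

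Let $S,A^1,\dots,A^k$ be as in the definition, applied to $A_c$, and put
$U:=\{i:i\in Z(A^i)\}$. Then $U$ is disjoint from $W$, and
\[
\E|U|=\sum_i\Prob[\,i\in Z(A_c)\mid i\in A_c\,]
=\frac km\,\E|Z(A_c)|\ge\frac km\,\delta_c.
\]
Fix a realization with $|U|\ge\delta_c\,k/m$, and put $W':=W\cup S\cup U$.

Add the goods to $W$ one at a time, starting with those of $S$. By Proposition
\ref{p:exchange}(i), the goods of $S$ add at most $\sigma$ steps to $L$. Each
remaining good $i\in U$ belongs to a $c$-circuit contained in
$A^i\subseteq S+i$. By Proposition \ref{p:exchange}(ii), it adds no step
smaller than $c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:upper}]
Fix $\tau>0$ and let $J:=\{j:\delta_j\ge\tau\}$. Start with $W=\emptyset$, and
go through the steps $c\in J$ from the largest to the smallest. If
$c\in L(W)$, skip it. Otherwise enlarge $W$ to the set $W'$ of Lemma
\ref{l:grow}.

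Each enlargement adds at least $\tau k/m$ goods, and so there are at most
$m/\tau$ enlargements. A step that is skipped entered $L(W)$ in an enlargement
made for a larger step, and each enlargement accounts for at most $\sigma$
such steps. Therefore
\[
|J|\le(\sigma+1)\,m/\tau.
\]
Hence the $r$-th largest of the numbers $\delta_j$ is at most $(\sigma+1)m/r$.
At most $k$ of them are positive, since $|L(K)|\le k$ by Proposition
\ref{p:exchange}(i). Summing over $r\le k$ gives the bound.
\end{proof}

\subsection{The Nisan--Wigderson Sets}

A uniformly random $m$-set is $m$-reconstructible, but it takes too many
values for Proposition \ref{p:lottery}. A random block of a fixed partition
takes few values, but it is not reconstructible from a small set. The
construction of Nisan and Wigderson (1994) has both properties.

\begin{lemma}\label{l:nw}
Let $P$ be a prime, let $2\le d\le P$, and put $m=P^2$. On a set of
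$m\,2^d$ goods there is a balanced random $m$-set that takes at most $2^m$
values and is $m(d+1)$-reconstructible.
\end{lemma}

\begin{proof}
Consider the set of points $\Omega=\{1,\dots,d\}\times\mathbb F_P$ and the $m$
\emph{lines}
\[
\ell=\{(t,\alpha t+\beta):t=1,\dots,d\},\qquad\alpha,\beta\in\mathbb F_P.
\]
Two different lines share at most one point. The goods are the pairs
$(\ell,w)$, where $\ell$ is a line and $w\in\{0,1\}^\ell$ assigns a bit to
each of its $d$ points. For $y\in\{0,1\}^\Omega$ put
\[
A(y):=\{(\ell,y|_\ell):\ell\text{ a line}\},
\]
and let $y$ be uniformly random. Then $A(y)$ has size $m$, contains each good
with probability $2^{-d}$, and takes at most $2^{dP}\le2^m$ values.

Let $S$ consist of the goods $(\ell,w)$ for which $w$ differs from $y|_\ell$
in at most one point. Thus $|S|=m(d+1)$. For a good $i=(\ell,w)$, let $y^i$
agree with $w$ on $\ell$ and with $y$ elsewhere, and put $A^i:=A(y^i)$. The
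string $y^i$ is uniform subject to agreeing with $w$ on $\ell$, and so $A^i$
has the required conditional distribution. On any other line, $y^i$ differs
from $y$ in at most one point. Hence $A^i\subseteq S+i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Bertrand's postulate there is a prime $P$ with
$\log k\le P\le2\lceil\log k\rceil$. Put $m=P^2$, $d=\lfloor\log(k/m)\rfloor$,
and $k'=m\,2^d$. For large $k$ we have $2\le d\le P$ and $k/2<k'\le k$. We use
only $k'$ of the goods. Take the random set of Lemma \ref{l:nw}, and form the
layers as in Proposition \ref{p:lottery}. That proposition gives
\[
\MonRev(X_M)\ge k'/10\ge k/20\quad\text{for every }M\ge2.
\]
By Propositions \ref{p:reduce} and \ref{p:upper}, for $M$ large enough,
\[
\MonDRev(X_M)\le\big(m(d+1)+1\big)\,m\,H(k')+1=O(\log^6k).
\]
This revenue is positive, since it is at least $\SRev(X_M)$. Take
$X=M^{-n}X_M$.
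\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} A seller who first draws a deterministic
monotonic mechanism at random, and then runs it, earns at most $\MonDRev(X)$.
Theorem \ref{th:main} thus also separates monotonic mechanisms from all such
mixtures.

\emph{(b)} The valuation has a very large number of layers, and the proof
gives no bound on $M$. The theorem makes no claim about valuations with a
restricted range of values.

\section{Sparse Valuations}\label{s:sparse}

In this section each $A_j$ is a uniformly random block of a partition $\cA_j$
of $K$ into sets of size $m$. We prove two results, the first with $m=2$ and
the second with $m$ of order $\log k$.

\begin{theorema}\label{th:joint}
There is a constant $C$ such that the following holds. Let $N\ge2$ be an
integer and put $\alpha=\frac12-\frac1{4N-4}$. For every sufficiently large
$k$ there is a $k$-good random valuation $X$, with finite support and
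$\Rev(X)>0$, such that:
\begin{description}
\item[(i)] some monotonic mechanism, all of whose allocation probabilities are
multiples of $1/N$, earns at least $\Rev(X)/(2N)$;
\item[(ii)] $\DRev(X)\ge\Rev(X)/(4N)$;
\item[(iii)] $\MonDRev(X)\le CN\,k^{-\alpha}\log k\cdot\Rev(X)$.
\end{description}
\end{theorema}

\noindent Result B follows by choosing $N$ with $1/(4N-4)<\varepsilon$.

\begin{theorema}\label{th:det}
For every sufficiently large $k$ there is a $k$-good random valuation $X$,
with finite support, such that
\[
\MonDRev(X)\ge\frac{k}{17\log k}\cdot\max\{\SRev(X),\BRev(X)\}>0.
\]
\end{theorema}

\subsection{Ladders from Sparse Partitions}

Let $c_j(T)$ be the number of blocks of $\cA_j$ that are contained in $T$. For
an integer $N\ge1$, call $\cA_1,\dots,\cA_n$ \emph{$N$-sparse} if
\[
\sum_{j=1}^nc_j(T)\le\Big(N-\frac12\Big)|T|\quad\text{whenever }|T|\le4n.
\]
The next lemma uses the predimension construction of Hrushovski (1993), in a
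truncated form close to the expander-based matroids of Balcan and Harvey
(2018).

\begin{lemma}\label{l:predim}
If $\cA_1,\dots,\cA_n$ are $N$-sparse, then there is a ladder with
$D_j(B)=1/N$ for every $j$ and every $B\in\cA_j$, all of whose allocation
probabilities are multiples of $1/N$.
\end{lemma}

\begin{proof}
Adjoin new elements $z_1,\dots,z_n$ to $K$. For $U=T\cup J$, where
$T\subseteq K$ and $J\subseteq\{z_1,\dots,z_n\}$, put
\[
\eta(U):=N|T|+|J|-\sum_{z_j\in J}c_j(T).
\]
The subtracted sum counts the sets $B+z_j$, with $B\in\cA_j$, that are
contained in $U$. The indicator of containing a fixed set has nondecreasing
marginals, and so $\eta$ is submodular. Call $U$ \emph{admissible} if
$|T|\le4n$. For admissible $U$, sparsity gives
\begin{equation}\label{eq:eta}
\eta(U)\ge|T|/2+|J|.
\end{equation}
Let $\rho(U)$ be the minimum of $n$ and of the numbers $\eta(U')$ over all
admissible $U'\supseteq U$. The function $\rho$ is nondecreasing and integer
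valued. If $\rho(U)<n$, then by \eqref{eq:eta} a minimizer $U'$ has fewer than
$2n$ goods. It thus remains admissible when we add one element, or take its
union with another such minimizer. This yields four properties.

First, $\rho$ is submodular. If $\rho(U),\rho(V)<n$, with minimizers $U',V'$,
then
\[
\rho(U)+\rho(V)\ge\eta(U'\cup V')+\eta(U'\cap V')
\ge\rho(U\cup V)+\rho(U\cap V).
\]
If $\rho(U)=n$, say, the inequality follows from $\rho(U\cup V)=n$ and
$\rho(U\cap V)\le\rho(V)$. Second, adding a good raises $\rho$ by at most $N$,
as we see by adding it to a minimizer. Third, and in the same way, adding
$z_j$ does not raise $\rho(U)$ if $U$ contains a block of $\cA_j$. (Both
claims are trivial when $\rho(U)=n$.) Fourth, $\rho(J)=|J|$ for
$J\subseteq\{z_1,\dots,z_n\}$, by \eqref{eq:eta}.

Now let $J_j:=\{z_{j+1},\dots,z_n\}$ and
\[
f_j(T):=\frac1N\big(\rho(T\cup J_j)-(n-j)\big),\qquad j=0,\dots,n.
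\]
Then $f_0\equiv0$ and $f_j(\emptyset)=0$. Each $f_j$ is submodular, with
marginals in $\{0,1/N,\dots,1\}$. Moreover,
\[
N\big(f_j(T)-f_{j-1}(T)\big)
=1-\big(\rho((T\cup J_j)+z_j)-\rho(T\cup J_j)\big).
\]
This is nondecreasing in $T$ by submodularity, and equals $1$ when
$T\in\cA_j$. Apply Lemma \ref{l:submod}.
\end{proof}

Random partitions are sparse, by a standard expansion estimate. Dvir, Gopi,
Gu, and Wigderson (2018) use random matchings in a similar way.

\begin{lemma}\label{l:random}
Put $\gamma=2/(2N-1)$. Suppose that $m\ge\max\{2,1+\gamma\}$, that $m$ divides
$k$, that $4n\le k$, and that $n\,(4n/k)^{m-1-\gamma}\le1/200$. Then there are
$N$-sparse partitions $\cA_1,\dots,\cA_n$ of $K$ into sets of size $m$.
\end{lemma}

\begin{proof}
Choose the partitions independently and uniformly, with labeled blocks. A set
$T$ of size $t\le4n$ that violates sparsity contains at least
$r:=\lceil t/\gamma\rceil$ of the $nk/m$ blocks. Any $r$ given blocks all lie
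in $T$ with probability at most $(t/k)^{mr}$. We have $t\le\gamma r$,
$\gamma\le2$, and $t\le mr$. The probability that some set of size $t$
violates sparsity is therefore at most
\[
\binom kt\binom{nk/m}r\Big(\frac tk\Big)^{mr}
\le\Big(\frac{ek}t\Big)^{\gamma r}\Big(\frac{enk}t\Big)^r
\Big(\frac tk\Big)^{mr}
\le\Big(e^3\,n\Big(\frac{4n}k\Big)^{m-1-\gamma}\Big)^r.
\]
This is at most $9^{-r}\le3^{-t}$, and the sum over $t\ge1$ is less than $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:det}]
Let $m=\lceil\log k\rceil+8$, and use $k'$ goods, where $k'$ is the largest
multiple of $m$ that is at most $k$. Take $N=1$, so that $\gamma=2$, and take
$n=\lfloor k'/8\rfloor$. Then $n(4n/k')^{m-3}\le k\,2^{-m}\le1/256$. Lemmas
\ref{l:random} and \ref{l:predim} give a deterministic ladder with
$D_j(A_j)=1$ for all $j$. By Proposition \ref{p:sell}, $\MonDRev(X_2)\ge n$.
Compare with \eqref{eq:simple}, noting that $n/(2m)=(1-o(1))\,k/(16\log k)$.
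\end{proof}

\subsection{The Case of Pairs}

When the blocks are pairs, the exchange property gives a logarithmic bound.
The doubling argument resembles the lower bound for two-query linear codes of
Goldreich, Karloff, Schulman, and Trevisan (2006).

\begin{proposition}\label{p:pairs}
If $\cA_1,\dots,\cA_n$ are partitions of $K$ into pairs, then every
deterministic ladder satisfies $\sum_j\E[D_j(A_j)]\le2+2\log k$.
\end{proposition}

\begin{proof}
Let $E_j$ be the set of pairs in $\cA_j$ that are $j$-circuits. By
\eqref{eq:lip}, $D_j(B)\le1$ for $B\in E_j$. For any other $B\in\cA_j$, it
shows that $D_j(B)$ is at most the number of goods $i\in B$ with
$j\in L(\{i\})$. Since $|L(\{i\})|\le1$, we get
\[
\sum_j\E[D_j(A_j)]\le\frac2k\Big(k+\sum_j|E_j|\Big).
\]
It remains to show that $\sum_j|E_j|\le k\log k$.

Let $\Gamma_j$ be the graph on $K$ whose edge set is $\bigcup_{c>j}E_c$. Let
$\{i,i'\}\in E_j$, and let $T$ be the component of $i$ in $\Gamma_j$. We can
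build $T$ from $\{i\}$ by adding one good at a time, each completing a
$c$-circuit with $c>j$. Since $j\notin L(\{i\})$, Proposition
\ref{p:exchange}(ii) gives $j\notin L(T)$. Hence $i'\notin T$.

Every pair in $E_j$ thus joins two different components of $\Gamma_j$. For at
least one of its two goods, the component at least doubles in size when we
pass from $\Gamma_j$ to $\Gamma_{j-1}$. Charge the pair to that good. The
pairs in $E_j$ are disjoint, and so a good is charged at most once for each
$j$, and at most $\log k$ times in all.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:joint}]
Leaving one good unused if necessary, assume that $k$ is even. Take $m=2$ and
$n=\lfloor k^\alpha/800\rfloor$. We have $0<\gamma<1$ and
$\alpha=(1-\gamma)/(2-\gamma)$, and so
\[
n\,(4n/k)^{1-\gamma}\le4\,n^{2-\gamma}/k^{1-\gamma}\le1/200.
\]
Lemma \ref{l:random} gives $N$-sparse partitions into pairs. By Propositions
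\ref{p:reduce} and \ref{p:pairs} we can fix $M$ such that $X=X_M$ satisfies
$\MonDRev(X)\le3+2\log k$. By \eqref{eq:simple}, $\Rev(X)\le2n$.

(i) Lemma \ref{l:predim} and Proposition \ref{p:sell} give a mechanism of the
required kind whose revenue is at least $n/N$.

(ii) For each pair $B\in\bigcup_j\cA_j$, let $j(B)$ be the first index with
$B\in\cA_{j(B)}$, and offer $B$ at the price $M^{j(B)}$. Offer also the empty
bundle for free. The valuation $M^{j(B)}\one_B$ gets the payoff $M^{j(B)}$
from $B$, and strictly less from any other offer. So each distinct pair
contributes at least $2/k$ to the revenue. By sparsity, a pair belongs to at
most $2N-1$ of the partitions. There are therefore at least $nk/(4N)$ distinct
pairs, and $\DRev(X)\ge n/(2N)$.

(iii) This follows from $\MonDRev(X)\le3+2\log k$ and $\Rev(X)\ge n/N$.
\end{proof}

\section{Open Problems}\label{s:open}

\begin{enumerate}
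\item The exact order of the worst-case ratio of $\MonRev$ to $\MonDRev$.
Theorem \ref{th:main} and \eqref{eq:known} determine it up to a factor of
$O(\log^6k)$.

\item The worst-case ratio of $\MonRev$ to $\DRev$. Our upper bounds use the
monotonicity of the deterministic mechanism. Can a deterministic mechanism
that is allowed to be nonmonotonic always earn $\MonRev$ up to a
polylogarithmic factor?

\item The best exponent in Result B. It is at least $1/2$ by Theorem
\ref{th:joint}, and at most $1$ by \eqref{eq:known}. A related question is
whether probabilities with a bounded denominator can give a nearly linear gain
over $\MonDRev$.
\end{enumerate}

\section*{References}
\addcontentsline{toc}{section}{References}
\begin{list}{}{\setlength{\leftmargin}{1.8em}\setlength{\itemindent}{-1.8em}
\setlength{\itemsep}{0pt}}

\item Babaioff, M., N. Immorlica, B. Lucier, and S. M. Weinberg (2020), ``A
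Simple and Approximately Optimal Mechanism for an Additive Buyer,''
\emph{Journal of the ACM} 67(4).

\item Balcan, M.-F. and N. J. A. Harvey (2018), ``Submodular Functions:
Learnability, Structure, and Optimization,'' \emph{SIAM Journal on Computing}
47, 703--754.

\item Ben Moshe, R., S. Hart, and N. Nisan (2022), ``Monotonic Mechanisms for
Selling Multiple Goods,'' arXiv:2210.17150.

\item Borovik, A. V., I. M. Gelfand, and N. White (2003), \emph{Coxeter
Matroids}, Birkh\"auser.

\item Briest, P., S. Chawla, R. Kleinberg, and S. M. Weinberg (2015),
``Pricing Lotteries,'' \emph{Journal of Economic Theory} 156, 144--174.

\item Chawla, S., Y. Teng, and C. Tzamos (2022), ``Buy-Many Mechanisms Are Not
Much Better than Item Pricing,'' \emph{Games and Economic Behavior} 134,
104--116.

\item Dvir, Z., S. Gopi, Y. Gu, and A. Wigderson (2018), ``Spanoids---An
Abstraction of Spanning Structures, and a Barrier for LCCs,''
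arXiv:1809.10372.

\item Edmonds, J. (1970), ``Submodular Functions, Matroids, and Certain
Polyhedra,'' in \emph{Combinatorial Structures and Their Applications}, Gordon
and Breach, 69--87.

\item Giannakopoulos, Y. and J. Hahn (2026), ``On the Power of Determinism in
Multi-Item Auctions,'' arXiv:2609.35711.

\item Goldreich, O., H. Karloff, L. J. Schulman, and L. Trevisan (2006),
``Lower Bounds for Linear Locally Decodable Codes and Private Information
Retrieval,'' \emph{Computational Complexity} 15, 263--296.

\item Hart, S. and N. Nisan (2019), ``Selling Multiple Correlated Goods:
Revenue Maximization and Menu-Size Complexity,'' \emph{Journal of Economic
Theory} 183, 991--1029.

\item Hart, S. and P. J. Reny (2015), ``Maximal Revenue with Multiple Goods:
Nonmonotonicity and Other Observations,'' \emph{Theoretical Economics} 10,
893--922.

\item Hrushovski, E. (1993), ``A New Strongly Minimal Set,'' \emph{Annals of
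Pure and Applied Logic} 62, 147--166.

\item Katz, J. and L. Trevisan (2000), ``On the Efficiency of Local Decoding
Procedures for Error-Correcting Codes,'' \emph{STOC 2000}, 80--86.

\item Lov\'asz, L. (1983), ``Submodular Functions and Convexity,'' in
\emph{Mathematical Programming: The State of the Art}, Springer, 235--257.

\item Myerson, R. B. (1981), ``Optimal Auction Design,'' \emph{Mathematics of
Operations Research} 6, 58--73.

\item Nisan, N. and A. Wigderson (1994), ``Hardness vs Randomness,''
\emph{Journal of Computer and System Sciences} 49, 149--167.

\item Thanassoulis, J. (2004), ``Haggling over Substitutes,'' \emph{Journal of
Economic Theory} 117, 217--245.

\item Trevisan, L. (2001), ``Extractors and Pseudorandom Generators,''
\emph{Journal of the ACM} 48, 860--879.

\end{list}

\end{document}
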